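# Quadratic majorization-minimization without the Kurdyka–Łojasiewicz inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robini, Wang and Zhu proved that bounded sequences of inexact quadratic majorization-minimization with continuous weights have finite length when the objective is differentiable and satisfies the Kurdyka–Łojasiewicz (KL) inequality. We obtain the same conclusion from a strictly weaker integral condition at one limit point. The condition holds if the Hessian is Hölder continuous near that point and has corank at most one there. It also holds in corank two for $\mathscr C^\infty$ objectives of finite type. For $\mathscr C^s$ objectives, $s>2$, whose Hessian has corank at most $d\geqslant1$ on the limit set, we show that the step lengths are summable with exponent $1+(\min(d,s)-1)/(s-1)$. This exponent is optimal for all $d\geqslant 2$, even when the surrogates are minimized exactly.

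## 1. Introduction

Quadratic majorization-minimization (QMM) decreases a differentiable objective $f:\mathbb R^n\to\mathbb R$ by means of upper bounds

$$f(y\,|\,x):=f(x)+(y-x)^T\nabla f(x)+\tfrac12\|y-x\|^2_{W(x)}\geqslant f(y),\qquad x,y\in\mathbb R^n, \tag{1.1}$$

where $W(x)$ is symmetric positive definite. The iterate $x_{p+1}$ may be any point that achieves a fixed fraction of the largest possible decrease of $f(\cdot\,|\,x_p)$. The central convergence result of Robini, Wang and Zhu [1, Theorem 8.4] states that

$$\sum_p\|x_{p+1}-x_p\|<\infty \tag{1.2}$$

if the sequence is bounded, $\nabla f$ and $W$ are continuous, and $f$ satisfies the KL inequality with a concave desingularizing function.

The same inequality underlies the general theory of nonconvex descent methods [2–6]. It cannot simply be dropped, since descent sequences of $\mathscr C^\infty$ functions may spiral toward a circle [2]. Without it, the usual argument shows only that the steps are square summable. We study what lies between these two conclusions. The sequence is bounded and the weights are continuous throughout, and there are three results.

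First, (1.2) holds as soon as the reciprocal of the least gradient norm on a level set, taken near one limit point, is an integrable function of the level (Theorem 4.3). This contains [1, Theorem 8.4]. It requires neither concavity, nor a Lipschitz gradient, nor an isolated critical value.

Second, smoothness can take the place of the KL inequality (Theorem 6.3). If $f$ is $\mathscr C^s$ near the limit set, with $s>2$, and its Hessian has corank at most $d\geqslant1$ on that set, then

$$\sum_p\|x_{p+1}-x_p\|^{q(s,d)}<\infty,\qquad q(s,d):=1+\frac{\min(d,s)-1}{s-1}. \tag{1.3}$$

The exponent does not involve $n$. It equals one in corank one, and for $\mathscr C^\infty$ objectives every exponent greater than one is admissible. For $\mathscr C^\infty$ objectives, (1.2) also holds if some limit point has corank two and is of finite type (Definition 6.1).

Third, the exponent in (1.3) cannot be lowered for any $s>2$ and $d\geqslant2$. Moreover, the corank-two result fails if finite type is dropped or if the corank is raised to three (Theorem 7.2).

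Sections 2 and 3 fix the notation and the basic estimates. Section 4 proves the integral criterion, Section 5 estimates the integral, and Section 6 applies the estimates to smooth objectives. The counterexamples are built in Section 7. Section 8 compares the results with earlier work.

## 2. Notation

We write $\|\cdot\|$ for the Euclidean norm and set $\|x\|_A^2:=x^TAx$. Open and closed balls are denoted by $B(x,r)$ and $\overline B(x,r)$, and Lebesgue measure by $|\cdot|$. The *corank* of a point $x$ is the dimension of the null space of $\nabla^2f(x)$. A $\mathscr C^\infty$ function is *flat* at a point if its Taylor series there is zero.

Let $s=k+\beta$, where $k\geqslant1$ is an integer and $\beta\in(0,1]$. A function is $\mathscr C^s$ if it is $k$ times differentiable and its derivatives of order $k$ are locally $\beta$-Hölder. For integer $s$, this class contains the $s$ times continuously differentiable functions. The norm $\|h\|_s$ is the largest of the sup norms of the partial derivatives of order at most $k$ and the $\beta$-Hölder seminorms of those of order $k$.

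For a continuously differentiable function $f$ and a compact set $K$, the *least slope* at level $t$ is

$$m_{f,K}(t):=\min\{\|\nabla f(y)\|:y\in K,\ f(y)=t\},$$

with $\min\emptyset=\infty$. It is measurable because $\{m_{f,K}\leqslant\varepsilon\}=f(K\cap\{\|\nabla f\|\leqslant\varepsilon\})$ is compact. Negative powers of $0$ and $\infty$ are $\infty$ and $0$, respectively. The letter $C$ denotes a constant that may change from line to line.

## 3. Elementary properties

We recall the setting of [1] and record the one-step estimates needed later. The surrogate function (1.1) is minimized at $\phi(x):=x-W(x)^{-1}\nabla f(x)$. With $E(x):=\|x-\phi(x)\|_{W(x)}$, we have

$$f(y\,|\,x)=f(x)-\tfrac12E(x)^2+\tfrac12\|y-\phi(x)\|^2_{W(x)}. \tag{3.1}$$

The set of admissible successors of $x$ defined in [1] is therefore

$$\Phi_\gamma(x)=\{y:\|y-\phi(x)\|_{W(x)}\leqslant\sqrt\gamma\,E(x)\}.$$

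**Definition 3.1.** Suppose that (1.1) holds and that $\nabla f$ and $W$ are continuous. A *$\mathscr C^0$-QMM sequence* is a sequence such that $x_{p+1}\in\Phi_\gamma(x_p)$ for all $p$, for some fixed $\gamma\in[0,1)$. It is *exact* if $\gamma=0$.

**Lemma 3.2.** *Suppose that $aI\preceq W(x)\preceq bI$ with $a>0$, and let $y\in\Phi_\gamma(x)$. Put $g:=\|\nabla f(x)\|$ and $\kappa:=(1-\sqrt\gamma)/(2b)$. Then*

$$2\kappa g\leqslant\|y-x\|\leqslant 2g/a, \tag{3.2}$$

$$f(z)\leqslant f(x)-\tfrac12\kappa g^2\quad\text{for all }z\in\overline B(y,\kappa g). \tag{3.3}$$

*Proof.* We have $g/\sqrt b\leqslant E(x)\leqslant g/\sqrt a$ and $(1-\sqrt\gamma)E(x)\leqslant\|y-x\|_{W(x)}\leqslant2E(x)$, which gives (3.2).

If $\|z-y\|\leqslant\kappa g$, then $\|z-y\|_{W(x)}\leqslant\frac12(1-\sqrt\gamma)E(x)$. Hence $\|z-\phi(x)\|_{W(x)}\leqslant\theta E(x)$ with $\theta:=(1+\sqrt\gamma)/2$. By (1.1) and (3.1),

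$$f(x)-f(z)\geqslant\tfrac12(1-\theta^2)E(x)^2\geqslant\frac{1-\theta}{2b}\,g^2=\tfrac12\kappa g^2.\qquad\square$$

Along a bounded $\mathscr C^0$-QMM sequence, $a$ and $b$ can be chosen independently of $p$. Thus $f(x_p)$ decreases to a limit $\alpha$, and the quantities $\|x_{p+1}-x_p\|$ and $\|\nabla f(x_p)\|$ are comparable and square summable. In particular, every limit point is stationary and lies in $\{f=\alpha\}$.

## 4. Finite-length convergence

Theorem 4.3 below bounds the steps by an integral of the least slope. The integral with $q=1$ comes from the talweg method for gradient curves [7–9].

**Definition 4.1.** Let $q\in[1,2)$. We say that $f$ has *property $(T_q)$* at $x$ if there are $r,\rho>0$ such that

$$\int_{f(x)}^{f(x)+\rho}m_{f,\overline B(x,r)}(t)^{q-2}\,dt<\infty.$$

The KL property of [1] requires that $\psi'(f(y)-f(x))\|\nabla f(y)\|\geqslant1$ for all $y$ near $x$ with $f(y)>f(x)$, where $\psi$ is positive, increasing, concave and continuously differentiable. It implies $(T_1)$: on a small ball we have $1/m(f(x)+t)\leqslant\psi'(t)$ for small $t>0$, and $\psi'$ is integrable near zero. Example 6.5 shows that the converse is false.

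The next lemma charges each step to the levels that it crosses. The difficulty is that (1.1) bounds the curvature only from above, so the gradient may grow abruptly along a step.

**Lemma 4.2.** *Let $\nabla f$ be continuous, let $K:=\overline B(x^*,r)$, and suppose that $aI\preceq W\preceq bI$ on $K$ with $a>0$. Let $x\in\overline B(x^*,r/2)$ satisfy $g:=\|\nabla f(x)\|<ar/16$. Then, for all $y\in\Phi_\gamma(x)$ and $q\in[1,2)$,*

$$\int_{f(y)}^{f(x)}m_{f,K}(t)^{q-2}\,dt\geqslant\frac{\kappa a}{50b}\,g^q. \tag{4.1}$$

*Proof.* We may assume that $g>0$. Write $m:=m_{f,K}$ and $B:=\overline B(y,\kappa g)$. By (3.2), $B\subset\overline B(x,3g/a)\subset K$.

Suppose first that $\|\nabla f\|>g$ on $B$. By Peano's theorem, the equation $z'=\nabla f(z)/\|\nabla f(z)\|$ has a solution $z:[0,\kappa g]\to B$ with $z(0)=y$. Along this solution, $f$ increases from $f(y)$ with derivative $\|\nabla f(z)\|$, and it remains below $f(x)$ by (3.3). Since $m(f(z))\leqslant\|\nabla f(z)\|$, a change of variables gives

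$$\int_{f(y)}^{f(x)}m^{q-2}\,dt\geqslant\int_0^{\kappa g}\|\nabla f(z(\tau))\|^{q-1}\,d\tau\geqslant\kappa g^q.$$

Suppose now that $\|\nabla f(z)\|\leqslant g$ for some $z\in B$. We join $x$ to $z$ by a path on which the gradient is small, using Minty's parametrization [10]. Adding the inequalities (1.1) at two points $\xi,\xi'\in K$ gives

$$(\nabla f(\xi)-\nabla f(\xi'))^T(\xi-\xi')\leqslant b\|\xi-\xi'\|^2.$$

Thus $H:=\frac12\|\cdot\|^2-f/(2b)$ is $\frac12$-strongly convex on $K$. Let $S(\zeta)$ be the minimizer of $H(\xi)-\zeta^T\xi$ over $K$. The map $S$ is $2$-Lipschitz, and $S(\nabla H(\xi))=\xi$ for $\xi\in K$.

The segment from $\nabla H(x)$ to $\nabla H(z)$ has length at most $3g/a+g/b\leqslant4g/a$. For $\zeta$ on this segment we have $\|S(\zeta)-x\|\leqslant8g/a<r/2$, so $S(\zeta)$ is interior to $K$ and $\nabla H(S(\zeta))=\zeta$. Consequently,

$$\|\nabla f(S(\zeta))\|=2b\|S(\zeta)-\zeta\|\leqslant2b\Big(\frac{8g}a+\frac g{2b}+\frac{4g}a\Big)\leqslant\frac{25b}a\,g.$$

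The image of the segment under $S$ is a path from $x$ to $z$. By (3.3) and the intermediate value theorem, $m\leqslant25bg/a$ on $[f(x)-\kappa g^2/2,f(x)]$. This interval lies in $[f(y),f(x)]$, and (4.1) follows. □

**Theorem 4.3.** *Let $\{x_p\}$ be a bounded $\mathscr C^0$-QMM sequence with objective $f$.*

*(i) If $f$ has property $(T_1)$ at one limit point $x^*$, then the sequence has finite length and converges to the stationary point $x^*$. Moreover, if $K$ is the ball in Definition 4.1, then for large $p$,*

$$\sum_{k\geqslant p}\|x_{k+1}-x_k\|\leqslant C\int_{f(x^*)}^{f(x_p)}\frac{dt}{m_{f,K}(t)}. \tag{4.2}$$

*(ii) If $q\in[1,2)$ and $f$ has property $(T_q)$ at every limit point, then $\sum\|x_{p+1}-x_p\|^q<\infty$.*

*Proof.* Let $x^*$ be a limit point at which $(T_q)$ holds with $K=\overline B(x^*,r)$. The intervals $(f(x_{k+1}),f(x_k))$ are disjoint and $\nabla f(x_k)\to0$. By Lemma 4.2 and (3.2), for large $p$,

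$$\sum_{k\geqslant p,\ \|x_k-x^*\|\leqslant r/2}\|x_{k+1}-x_k\|^q\leqslant C\int_{f(x^*)}^{f(x_p)}m_{f,K}^{q-2}\,dt. \tag{4.3}$$

The right-hand side tends to zero as $p\to\infty$.

(i) Take $q=1$, and choose a large $p$ for which both $\|x_p-x^*\|$ and the right-hand side of (4.3) are less than $r/4$. By induction, all later iterates lie in $B(x^*,r/2)$. Thus (4.3) becomes (4.2). The sequence is then Cauchy, and its limit is $x^*$.

(ii) Finitely many of the balls $B(x^*,r/2)$ cover the limit set, and their union contains all but finitely many iterates. It remains to add the corresponding inequalities (4.3). □

## 5. Near-critical values

We now estimate the integral in Definition 4.1 for a function $h$ of $d$ variables. We use the following result of Yomdin [11, 12]:

> For all $d$ and $k$ there is a number $C(d,k)$ such that, for every polynomial $P$ of degree at most $k$ on $\mathbb R^d$, the set $P([0,1]^d\cap\{\|\nabla P\|\leqslant1\})$ is covered by $C(d,k)$ intervals of length one.

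Let $s=k+\beta>2$ and let $h$ be $\mathscr C^s$ near a closed cube $Q_0$. There is a constant $M>0$ such that, on any subcube $Q$ of side $\delta$, the Taylor polynomial $P_Q$ of degree $k$ at the center of $Q$ satisfies

$$|h-P_Q|\leqslant M\delta^s,\qquad\|\nabla h-\nabla P_Q\|\leqslant M\delta^{s-1}. \tag{5.1}$$

The next lemma is also Yomdin's.

**Lemma 5.1.** *For every $A>0$ there is a constant $C$ such that, for each subcube $Q\subset Q_0$ of side $\delta$, the set $h(Q\cap\{\|\nabla h\|\leqslant A\delta^{s-1}\})$ is covered by $C$ intervals of length $\delta^s$.*

*Proof.* At the points in question, $\|\nabla P_Q\|\leqslant(A+M)\delta^{s-1}$. Rescale $Q$ to the unit cube and apply the quoted result to $P_Q/((A+M)\delta^s)$. The values of $P_Q$ at these points lie in $C(d,k)$ intervals of length $(A+M)\delta^s$. Those of $h$ differ from them by at most $M\delta^s$. □

Covering $Q_0$ by subcubes, we find that for small $\delta$,

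$$h(Q_0\cap\{\|\nabla h\|\leqslant\delta^{s-1}\})\ \text{ is covered by }C\delta^{-d}\text{ intervals of length }\delta^s. \tag{5.2}$$

If $s>d$, the critical values therefore form a null set. The bound (5.2) also gives integrability for $q(s,d)<q<2$, but it diverges logarithmically at $q(s,d)$. To reach this exponent, we show that the different scales cannot all fill the cube.

**Proposition 5.2.** *Let $s>\max(2,d)$, let $q:=q(s,d)$, and let $h$ be $\mathscr C^s$ near a closed cube $Q_0\subset\mathbb R^d$. Then $\int_{\mathbb R}m_{h,Q_0}^{q-2}\,dt<\infty$.*

*Proof.* We may assume that $Q_0=[0,1]^d$. Put $\varepsilon_j:=4M2^{-j(s-1)}$. Call a closed dyadic cube of generation $j\geqslant1$ (that is, of side $2^{-j}$) *active* if it contains a point where $\varepsilon_j<\|\nabla h\|\leqslant\varepsilon_{j-1}$. Let $N_j$ be the number of these cubes. We claim that

$$\sum_jN_j2^{-jd}<\infty. \tag{5.3}$$

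By equivalence of norms, a polynomial map $V$ of degree at most $k$ is Lipschitz on a cube $Q$ of side $\delta$, with constant at most $C\delta^{-1}\max_Q\|V\|$. Hence there is an integer $\nu\geqslant4$, depending only on $d$ and $k$, such that $\|V\|\geqslant\frac12\max_Q\|V\|$ on some dyadic subcube $Q'$ lying $\nu$ generations below $Q$.

Apply this to an active cube $Q$ of generation $j$ and to $V=\nabla P_Q$. By (5.1), $\max_Q\|V\|\geqslant3\varepsilon_j/4$, and so

$$\|\nabla h\|\geqslant\tfrac38\varepsilon_j-\tfrac14\varepsilon_j=\tfrac18\varepsilon_j\quad\text{on }Q'.$$

An active cube of generation at least $j+\nu$ contains a point where $\|\nabla h\|\leqslant\varepsilon_{j+3}<\varepsilon_j/8$. It is therefore not contained in $Q'$, and since it is dyadic, its interior is disjoint from $Q'$.

It follows that the cubes $Q'$ have disjoint interiors when $Q$ ranges over the active cubes whose generations lie in one residue class modulo $\nu$. Since $|Q|=2^{\nu d}|Q'|$, the sum in (5.3) is at most $\nu2^{\nu d}$.

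Write $m:=m_{h,Q_0}$. If $\varepsilon_j<m(t)\leqslant\varepsilon_{j-1}$, the minimum defining $m(t)$ is attained in an active cube of generation $j$. By Lemma 5.1, such levels have measure at most $CN_j2^{-js}$. Since $(s-1)(q-2)=d-s$, their contribution to the integral is at most

$$C\varepsilon_j^{q-2}N_j2^{-js}\leqslant CN_j2^{-jd},$$

which is summable by (5.3). Finally, $\{m=0\}$ is null and $\{\varepsilon_0<m<\infty\}$ is bounded. □

In the plane, one nonzero Taylor coefficient is enough to reach $q=1$. The proof combines the comparison with the curve of least slope [8] and the finiteness of the measure of zero sets of finite order [13].

**Proposition 5.3.** *Let $h$ be $\mathscr C^\infty$ near $0\in\mathbb R^2$, and suppose that $h-h(0)$ is not flat at $0$. Then $\int_{\mathbb R}dt/m_{h,Q}(t)<\infty$ for some closed square $Q$ centered at $0$.*

*Proof.* For $w\in\mathbb R^2$, let

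$$J_w:=\det\big(\nabla h,\ \nabla\|\nabla h\|^2+\|\nabla h\|^2w\big).$$

We have $J_w-J_0=\|\nabla h\|^2\det(\nabla h,w)$. For a suitable $w$ neither factor is flat, so their product is not flat. Thus $J_w$ and $J_0$ are not both flat. Fix $w$, possibly zero, such that $J:=J_w$ has finite order $l\geqslant0$ at $0$.

Choose orthogonal axes on which the leading homogeneous part of $J$ is not identically zero. Then $\partial_1^lJ$ and $\partial_2^lJ$ have no zero on a small square $Q$ aligned with these axes. The set $Z:=Q\cap\{J=0\}$ is contained in the union of the one-dimensional manifolds

$$\{\partial_1^jJ=0,\ \partial_1^{j+1}J\ne0\},\qquad0\leqslant j<l.$$

By Rolle's theorem, $Z$ meets each line parallel to an axis in at most $l$ points. The area formula for the two coordinate projections shows that $Z$ has finite length. So does $Z':=Z\cup\partial Q$.

Almost every $t\in h(Q)$ is not a critical value of $h$ on $Q$. For such $t$, let $u_t$ minimize $e^{w^Tu}\|\nabla h(u)\|^2$ on $Q\cap\{h=t\}$. Then $\|\nabla h(u_t)\|\leqslant Cm_{h,Q}(t)$, and $u_t\in Z'$ by the Lagrange multiplier rule. The area formula for $h$ on $Z'$ gives

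$$\int_{\mathbb R}\frac{dt}{m_{h,Q}(t)}\leqslant C\int_{\mathbb R}\ \sum_{\substack{u\in Z',\ h(u)=t\\ \nabla h(u)\neq0}}\frac{dt}{\|\nabla h(u)\|}\leqslant C\,\mathrm{length}(Z').\qquad\square$$

## 6. The case of smooth objectives

We next show that only the null directions of the Hessian matter. The tool is the Lyapunov–Schmidt reduction.

Let $f$ be $\mathscr C^s$, $s>2$, near a stationary point $x^*$ of corank at most $d$, where $1\leqslant d\leqslant n$. Choose orthonormal coordinates $(u,v)\in\mathbb R^d\times\mathbb R^{n-d}$ centered at $x^*$ in which $\nabla^2_{vv}f(0)$ is invertible. By the implicit function theorem, the equation $\nabla_vf(u,v)=0$ has a local solution $v=v(u)$ of class $\mathscr C^{s-1}$. The *reduced function* $h(u):=f(u,v(u))$ satisfies

$$\nabla f(u,v(u))=(\nabla h(u),0). \tag{6.1}$$

Hence $\nabla h$ is $\mathscr C^{s-1}$ and $h$ is $\mathscr C^s$. If $d=n$, then $h=f$.

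**Definition 6.1.** Let $f$ be $\mathscr C^\infty$ near a stationary point $x^*$ of corank $d\geqslant1$. The point $x^*$ is of *finite type* if there is no $d$-dimensional $\mathscr C^\infty$ submanifold through $x^*$ on which the restriction of $\nabla f$ is flat at $x^*$.

By (6.1), finite type implies that $h-h(0)$ is not flat at $0$.

**Lemma 6.2.** *Let $q\in[1,2)$ with $q>2d/s$. If $\int_{\mathbb R}m_{h,Q}^{q-2}\,dt<\infty$ for a closed cube $Q$ centered at $0$ in the domain of $h$, then $f$ has property $(T_q)$ at $x^*$.*

*Proof.* Let $K$ be a closed ball centered at $x^*$ whose projection onto $\mathbb R^d$ lies in the interior of $Q$. Since $\nabla^2_{vv}f(0)$ is invertible, we can take $K$ so small that $\|v-v(u)\|\leqslant C\|\nabla_vf(u,v)\|$ on $K$.

Suppose that $m_{f,K}(t)\leqslant\varepsilon$, with the minimum attained at $(u,v)$. Then $\|v-v(u)\|\leqslant C\varepsilon$. By (6.1) and the local boundedness of the Hessian,

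$$\|\nabla h(u)\|\leqslant C\varepsilon,\qquad|t-h(u)|\leqslant C\varepsilon^2.$$

Put $\delta:=\varepsilon^{2/s}$. Starting at $u$, follow the unit-speed gradient curve of $h$, upward if $t>h(u)$ and downward otherwise. Stop as soon as $h=t$ or $\|\nabla h\|\leqslant\delta^{s-1}$. The length traveled is at most $C\varepsilon^2/\delta^{s-1}=C\delta$, so the curve stays in $Q$ when $\varepsilon$ is small.

If $L$ bounds $\|\nabla^2h\|$ on $Q$ and $\ell$ denotes arc length, then

$$\Big|\frac d{d\ell}\|\nabla h\|^2\Big|\leqslant2L\|\nabla h\|=2L\Big|\frac{dh}{d\ell}\Big|.$$

Thus $\|\nabla h\|\leqslant C\varepsilon$ on the whole curve. If the curve stops at level $t$, then $m_{h,Q}(t)\leqslant C\varepsilon$. Otherwise, $t$ is within $C\varepsilon^2$ of $h(Q\cap\{\|\nabla h\|\leqslant\delta^{s-1}\})$. By (5.2) and the identity $\delta^s=\varepsilon^2$, we obtain for small $\varepsilon$

$$|\{m_{f,K}\leqslant\varepsilon\}|\leqslant|\{m_{h,Q}\leqslant C\varepsilon\}|+C\varepsilon^{2-2d/s}.$$

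Now apply to both least slopes the identity

$$\int_{\mathbb R}m^{q-2}\,dt=(2-q)\int_0^\infty\varepsilon^{q-3}\,|\{m\leqslant\varepsilon\}|\,d\varepsilon.$$

The values of $\varepsilon$ away from zero contribute a finite amount because $f(K)$ is bounded. The extra term $\varepsilon^{q-1-2d/s}$ is integrable at zero because $q>2d/s$. Hence $\int_{\mathbb R}m_{f,K}^{q-2}\,dt<\infty$. □

**Theorem 6.3.** *Let $\{x_p\}$ be a bounded $\mathscr C^0$-QMM sequence with objective $f$.*

*(i) The sequence has finite length and converges to a stationary point if it has a limit point $x^*$ satisfying one of the following conditions:*

- *(a) $f$ is $\mathscr C^s$ near $x^*$ for some $s>2$, and $x^*$ has corank at most one;*
- *(b) $f$ is $\mathscr C^\infty$ near $x^*$, and $x^*$ has corank two and is of finite type.*

*(ii) Let $s>2$ and $1\leqslant d\leqslant n$. If $f$ is $\mathscr C^s$ near the limit set and every limit point has corank at most $d$, then*

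$$\sum_p\|x_{p+1}-x_p\|^{q(s,d)}<\infty.$$

*(iii) If $f$ is $\mathscr C^\infty$ near the limit set, then $\sum\|x_{p+1}-x_p\|^q<\infty$ for every $q>1$.*

*Proof.* We begin with (ii). If $d\geqslant s$, then $q(s,d)=2$ and the result was noted after Lemma 3.2. If $d<s$, then $q:=q(s,d)<2$ and

$$q-\frac{2d}s=\frac{(s-2)(s-d)}{s(s-1)}>0.$$

Proposition 5.2 and Lemma 6.2 give $(T_q)$ at every limit point, so Theorem 4.3(ii) applies. Taking $d=n$ and $s$ large proves (iii).

Under (a), the same argument with $d=1$ gives $(T_1)$ at $x^*$. Under (b), we obtain $(T_1)$ from Proposition 5.3 and Lemma 6.2 with $d=2$ and $s=5$. In both cases Theorem 4.3(i) applies. □

**Corollary 6.4.** *Under the assumptions of Theorem 6.3(ii), with $q:=q(s,d)$,*

$$\min_{k\leqslant p}\|\nabla f(x_k)\|=o(p^{-1/q})\quad\text{and}\quad\operatorname{card}\{p:\|\nabla f(x_p)\|\geqslant\varepsilon\}=o(\varepsilon^{-q})$$

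*as $p\to\infty$ and $\varepsilon\to0$, respectively.*

*Proof.* Put $g_k:=\|\nabla f(x_k)\|$. By (3.2), $\sum g_k^q<\infty$. The first estimate follows from $\sum_{p/2\leqslant k\leqslant p}g_k^q\to0$. The second follows from $\sum_k\min(g_k,\varepsilon)^q\to0$. □

**Example 6.5.** Let

$$\vartheta(x):=\int_0^{|x|}e^{-1/t}\big(\sin^2(1/t)+e^{-1/t^2}\big)\,dt.$$

The functions $\vartheta(x)+y^2$ and $\vartheta(x)+y^4/(1+y^2)$ are coercive and $\mathscr C^\infty$. Their Hessians are bounded, so they admit surrogates with constant $W$. At the origin they satisfy (a) and (b), respectively, and hence $(T_1)$.

Neither has the KL property of [1] there. Indeed, concavity of $\psi$ gives $t\psi'(t)\leqslant\psi(t)$, so this property would make $\vartheta/\vartheta'$ bounded near $0^+$. But at $t_j:=1/(j\pi)$ we have $\vartheta'(t_j)=e^{-j\pi-j^2\pi^2}$, whereas integration over $[t_{j+1},t_j]$ gives $\vartheta(t_j)\geqslant cj^{-2}e^{-j\pi}$ with $c>0$.

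## 7. Sharpness

Theorem 7.2 below shows that the exponent $q(s,d)$ is optimal. The construction repeats one winding path at many scales, in the spirit of Whitney's example [14].

A *descent arc* of a function $G$ is a compact oriented arc along which $-\nabla G$ is nonzero and positively tangent. We write $u_1$ for the first coordinate of $u\in\mathbb R^d$ and $e_1$ for the first basis vector.

**Lemma 7.1.** *Let $d\geqslant2$, $2<s<\infty$ and $1\leqslant q<q(s,d)$. There is a constant $M$ with the following property. For every $A>0$, there is a $\mathscr C^\infty$ function $P$, compactly supported in $B(0,1)$ and with $\|P\|_s\leqslant M$, such that $G:=-u_1+P$ has a descent arc $\Gamma\subset\overline B(0,1)$ from $-e_1$ to $e_1$ satisfying*

$$\int_\Gamma\|\nabla G\|^{q-1}\,d\ell\geqslant A.$$

*Proof.* Let $D:=\min(d,s)$. There is a constant $c\in(0,1)$ such that, for small $\lambda>0$, the ball $B(0,1/2)$ contains $N:=\lfloor c\lambda^{-D}\rfloor$ disjoint balls $\overline B(c_i,2\lambda)$. Put $\mu:=\lambda^{s-1}/4$. Since $(s-1)(q-1)<D-1$, we can fix $\lambda$ so small that

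$$N\lambda\mu^{q-1}>1\quad\text{and}\quad4N\lambda\mu=N\lambda^s<1. \tag{7.1}$$

We first construct the pattern. There is a diffeomorphism, equal to the identity outside $B(0,1/2)$, that maps $N$ small disjoint balls centered on the first axis onto the balls $\overline B(c_i,2\lambda)$ by translations and positive dilations. To obtain it, shrink the balls, slide them one at a time along paths avoiding the others, and inflate them; the paths exist because $d\geqslant2$. The image $\Sigma$ of the first axis is a smooth embedded curve. It meets each $\overline B(c_i,2\lambda)$ exactly in a diameter, which it traverses in the direction $e_1$.

Choose a smooth function $\omega$ on $\Sigma$ with negative arc-length derivative, equal to $-u_1$ outside $B(0,1/2)$, and with derivative $-\mu$ on these diameters. This is possible by (7.1): the total drop on the diameters is $4N\lambda\mu$, while the drop from $-e_1/2$ to $e_1/2$ is $1$.

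Let $F$ be the union of the balls $\overline B(c_i,\lambda)$, and let $U$ be a tubular neighborhood of $\Sigma$ with nearest-point projection $\pi$. Use a partition of unity to patch together:

- $\omega\circ\pi$ on $(U\cap B(0,3/4))\setminus F$;
- on each $B(c_i,2\lambda)$, the affine function with gradient $-\mu e_1$ that extends $\omega$;
- $-u_1$ on the complement of $F\cup(\Sigma\cap\overline B(0,1/2))$.

These open sets cover $\mathbb R^d$, and the functions agree to first order along $\Sigma$ wherever their domains overlap. The result has the form $-u_1+P_1$, with $P_1$ smooth and compactly supported in $B(0,1)$. It has $\Sigma\cap\overline B(0,1)$ as a descent arc, and its gradient equals $-\mu e_1$ on $F$.

We now iterate the pattern by setting

$$P_{j+1}(u):=P_1(u)+\mu\lambda\sum_{i=1}^NP_j\Big(\frac{u-c_i}\lambda\Big),\qquad G_j:=-u_1+P_j.$$

The terms in the sum have disjoint supports, so

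$$\|P_{j+1}\|_s\leqslant\|P_1\|_s+2\mu\lambda^{1-s}\|P_j\|_s=\|P_1\|_s+\tfrac12\|P_j\|_s.$$

Hence $\|P_j\|_s\leqslant M:=2\|P_1\|_s$ for all $j$.

On $\overline B(c_i,\lambda)$, the function $G_{j+1}$ equals $\mu\lambda G_j((u-c_i)/\lambda)$ up to a constant. Outside $F$ it equals $G_1$. Replacing each diameter in $\Sigma\cap F$ by a scaled descent arc of $G_j$ therefore gives a descent arc of $G_{j+1}$.

By induction, $\|\nabla G_j\|=\mu^j$ on a part of the $j$th arc of length $2(N\lambda)^j$. The integral over that arc is at least $2(N\lambda\mu^{q-1})^j$, which tends to infinity by (7.1). □

**Theorem 7.2.** *Let $2\leqslant d\leqslant n$ and $2<s\leqslant\infty$. There are a $\mathscr C^s$ objective on $\mathbb R^n$ and an exact $\mathscr C^0$-QMM sequence converging to a stationary point of corank $d$ such that:*

*(i) if $s<\infty$, then $\sum\|x_{p+1}-x_p\|^q=\infty$ for every $q\in[1,q(s,d))$;*

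*(ii) if $s=\infty$, then $\sum\|x_{p+1}-x_p\|=\infty$.*

*When $s=\infty$ and $n=d=3$, the limit can also be taken to be of finite type.*

*Proof.* It suffices to treat $n=d$. For larger $n$, add $\frac12\|v\|^2$ to the objective, add an identity block to $W$, and keep $v=0$.

If $s<\infty$, let $s_i:=s$ and let $q_i\in[1,q(s,d))$ increase to $q(s,d)$. If $s=\infty$, let $s_i:=i+2$ and $q_i:=1$. Let $M_i$ be the constant of Lemma 7.1 for $(s_i,q_i)$.

For $i\geqslant1$, put $r_i:=4^{-i}$ and $z_i:=-3r_ie_1$. The balls $\overline B(z_i,r_i)$ are disjoint. Choose smooth functions $\chi_i\geqslant0$, compactly supported in $(-2,0)$, such that $\sum\chi_i=1$ on $[-1,0)$ and $\chi_i=1$ on $[-4r_i,-2r_i]$. Set $X_i(t):=\int_t^0\chi_i$, and choose $\eta_i>0$ with

$$\eta_i\big(\|X_i\|_{s_i}+r_i^{1-s_i}M_i\big)\leqslant2^{-i}.$$

Let $P^{(i)}$ be given by Lemma 7.1 for $(s_i,q_i)$ and $A=\eta_i^{1-q_i}/r_i$. Define

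$$f(u):=\sum_{i\geqslant1}\eta_i\Big[X_i(u_1)+r_iP^{(i)}\Big(\frac{u-z_i}{r_i}\Big)\Big].$$

The $i$th term has $\mathscr C^{s_i}$ norm at most $2^{-i}$ and vanishes near the origin. Thus $f$ is $\mathscr C^s$, its Hessian is bounded by some $L>0$, and both $\nabla f(0)$ and $\nabla^2f(0)$ are zero.

On $\overline B(z_i,r_i)$, the function $f$ is a scaled copy of $-u_1+P^{(i)}$ plus a constant. It therefore has a descent arc across this ball on which $\int\|\nabla f\|^{q_i-1}d\ell\geqslant1$. The segments of the first axis between consecutive balls are also descent arcs.

Together these arcs form the orbit of $u'=-\nabla f(u)$ starting at $-e_1$. The orbit tends to the origin, and it does not reach it in finite time because $\nabla f$ is Lipschitz. Fix $q$ as in (i), or $q=1$ in case (ii). For large $i$ we have $q\leqslant q_i$ and $\|\nabla f\|\leqslant1$ on the $i$th ball. Hence

$$\int_0^\infty\|\nabla f(u(t))\|^q\,dt=\int\|\nabla f\|^{q-1}\,d\ell=\infty. \tag{7.2}$$

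Let $\tau:=1/(2L)$, $x_p:=u(p\tau)$ and $y_p:=(x_p-x_{p+1})/\tau$. Along the orbit, $\frac d{dt}\nabla f=-\nabla^2f\,\nabla f$ and $\nabla^2f\to0$. By Gronwall's lemma,

$$\sup_{p\tau\leqslant t\leqslant(p+1)\tau}\|\nabla f(u(t))-\nabla f(x_p)\|=o(\|\nabla f(x_p)\|).$$

Consequently $w_p:=\nabla f(x_p)-y_p$ satisfies $\|w_p\|=o(\|y_p\|)$, and (7.2) gives $\sum\|x_{p+1}-x_p\|^q=\infty$.

It remains to choose the weights. The symmetric matrices

$$R_p:=\frac{w_py_p^T+y_pw_p^T}{\|y_p\|^2}-\frac{w_p^Ty_p}{\|y_p\|^4}\,y_py_p^T$$

satisfy $R_py_p=w_p$ and $\|R_p\|\leqslant3\|w_p\|/\|y_p\|\to0$. After discarding finitely many iterates, we have $\|R_p\|\leqslant1/2$.

The points $x_p$ are distinct and nonzero, and they converge to zero. So there are continuous functions $\zeta_p:\mathbb R^d\to[0,1]$ with disjoint supports such that $\zeta_p(x_p)=1$. The series

$$W(x):=\tau^{-1}\Big(I+\sum_p\zeta_p(x)R_p\Big)$$

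converges uniformly, and hence $W$ is continuous. Since $W\succeq LI$, inequality (1.1) holds. Finally, $W(x_p)(x_p-x_{p+1})=y_p+w_p=\nabla f(x_p)$, so the sequence is exact.

For the last assertion, start from the planar example with $s=\infty$. Add $z^4/(1+z^2)$ in a third variable, give that variable a sufficiently large constant weight, and keep $z=0$. The Hessian at the origin is zero, and the gradient is not flat there. □

## 8. Summary of the convergence results

The table lists the exponents $q$ for which $\sum\|x_{p+1}-x_p\|^q$ converges along bounded $\mathscr C^0$-QMM sequences. The first three assumptions are needed at one limit point and the last two at all limit points.

| Assumption | Exponent | Limitation |
|---|---|---|
| $(T_1)$, in particular KL | $1$ | |
| $\mathscr C^s$, $s>2$, corank at most $1$ | $1$ | fails in corank $2$ |
| $\mathscr C^\infty$, corank $2$, finite type | $1$ | fails in corank $3$ |
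| $\mathscr C^\infty$ | every $q>1$ | fails for $q=1$ when $n\geqslant2$ |
| $\mathscr C^s$, $s>2$, corank at most $d$ | $q(s,d)$ | optimal for $d\geqslant2$ |

When $q>1$, we do not assert that the iterates converge.

Theorem 4.3(i) contains [1, Theorem 8.4], and (4.2) recovers the tail estimate from which the rates of [1, Theorem 9.4] are derived. The frameworks [2–6] cover other algorithms, and several allow nonsmooth objectives, but their finite-length conclusions rest on a Łojasiewicz or KL inequality.

The closest antecedent of Section 4 is due to Bolte, Daniilidis, Ley and Mazet [9]. For semiconvex functions and a critical value isolated from above, they characterize the KL inequality (without concavity) by integrability of the reciprocal least slope. Lemma 4.2 links this integral to inexact steps without either restriction. For convex objectives, self-contractedness offers a different route to finite length of gradient curves [15].

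Convergence in corank one is classical for smooth gradient-like dynamical systems [16]. The invariant manifold methods used there need a fixed smooth map or flow, whereas Theorem 6.3(i) allows arbitrary choices in $\Phi_\gamma(x_p)$ and merely continuous weights.

The covering estimate (5.2) is Yomdin's quantitative Sard theorem. What we add to it is the packing bound (5.3), which yields the endpoint exponent, and Lemma 6.2, which replaces the dimension by the corank. We know of no earlier counterpart of the exponent $q(s,d)$ for descent sequences, or of the corank-two result. When $s>d$, Corollary 6.4 improves the usual count $O(\varepsilon^{-2})$, which is essentially attained by steepest descent when the iterates may be unbounded [17].

Finally, [1, Corollary 10.3] asserts R-linear convergence to any isolated stationary point with nonzero Hessian, which would overlap with Theorem 6.3(i). That statement needs an additional hypothesis. For $x^4/(1+x^2)+y^2$ with $W=LI$ and $L$ large, the exact iterates started on the positive $x$-axis tend to zero with successive ratios tending to one. We have not used that corollary.
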